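# Concentration of the Robust Subspace: Independent Measurements with Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

When an adversary corrupts up to $q$ entries of $Ax^\star$, the linear functionals of $x^\star$ that can always be recovered form the robust subspace $\mathcal R_{2q}(A)$ of Halder, Reiffers-Masson, Aïssa-El-Bey and Thoppe. If $A$ is random, then so is this subspace, and a favourable draw might protect functionals that could not have been named in advance.

We show that this effect is small whenever the rows of $A\in\mathbb R^{m\times n}$ are independent, whatever their distributions. There are deterministic subspaces $\mathcal V_k$ such that, with high probability, $\mathcal R_{k+\Delta}(A)\subseteq\mathcal V_k\subseteq\mathcal R_k(A)$ for every $k$, where $\Delta=O(\sqrt{(k+n)\log n})$. This order is optimal for all $k\ge\sqrt n\log n$. Uniform convergence gives only a slack of about $\sqrt{kn}+n$. As a consequence, the sharp passage from exact to trivial recovery, known for Gaussian matrices, occurs within a window of width $\Delta$ for every such ensemble with an irreducible symmetry group.

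## 1 Introduction

Consider the model
$$y=Ax^\star+\boldsymbol e,\qquad \|\boldsymbol e\|_0\le q,$$
where $A\in\mathbb R^{m\times n}$ is known and $\boldsymbol e$ is chosen adversarially. Classical results give conditions under which $y$ determines $x^\star$ [2, 3]. Halder et al. [1] identified what remains determined when those conditions fail. For real $k\ge0$, put
$$\mathcal R_k(A):=\bigcap_{T\subseteq[m],\ |T|\ge m-k}\operatorname{rowspan}(A_T).\tag{1}$$
By [1, Theorem 1], the uniformly robust information about $x^\star$ is its projection $Ux^\star$ onto the *robust subspace* $\mathcal R_{2q}(A)$.

Two random designs are worked out in [1]. For Gaussian matrices, the robust subspace is almost surely $\mathbb R^n$ or $\{0\}$, according to whether $2q\le m-n$. For rows sampled from a DCT matrix, it is spanned by the atoms that happen to be drawn more than $2q$ times, so it depends on the draw. Both calculations use the special form of the rows.

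For a general design, one might try to predict the robust subspace from $\mathbb E\|Av\|_0$, the expected number of measurements that detect a perturbation $v$. This prediction can be badly wrong.

**Example 1.** Let $A$ be block diagonal, with Gaussian blocks of sizes $5p\times4p$ and $3p\times p$. A fixed perturbation of the first group of coordinates is almost surely detected by $5p$ measurements, and one of the second group by only $3p$. Yet for $p<2q\le2p$, applying [1, Theorem 4] to each block shows that the second group is fully robust, while nothing about the first group is. The reason is that the adversary chooses its perturbation after seeing $A$.

The observer also sees $A$, and can search a continuum of functionals for one that this particular draw protects unusually well. It is therefore unclear whether any deterministic prediction is possible. We ask:

*If the measurements are drawn independently, how much robustness can arise by chance? Can a draw protect some functional substantially better than the design typically protects it?*

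Theorem 2 shows that it cannot. After a change of $O(\sqrt{(q+n)\log n})$ in the corruption budget, the robust subspace is determined by the law of $A$. This is a statement about exact inclusions of subspaces, and independence of the rows is its only hypothesis. To our knowledge, the question has not been considered before. The closest earlier work is discussed in Section 7.

### 1.1 Our Contributions

1. In Theorem 2, we place the robust subspaces of any matrix with independent rows between members of a deterministic chain. Equivalently, the robustness of all functionals concentrates simultaneously (Corollary 1).
2. In Theorem 3, we prove a matching lower bound, including the dependence on the failure probability.
3. In Corollary 2, we obtain an all-or-nothing transition for every irreducibly symmetric ensemble. Both random designs of [1] are of this kind.
4. In Section 6, we apply the results to network tomography with random probes and to randomly sampled Walsh expansions.

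The method also yields a bounded-differences inequality for general chains of subspaces (Theorem 4).

## 2 Formalizing Robustness Levels

The rows of $A$ are $a_1^\top,\dots,a_m^\top$. We write $P_E$ for the orthogonal projector onto a subspace $E$, and $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms. Sums over $k$ run over nonnegative integers, and $\log$ is the natural logarithm.

### 2.1 Levels of Functionals and Subspaces

As in [1], taking orthogonal complements in (1) gives
$$\mathcal R_k(A)^\perp=\mathcal K_k(A):=\operatorname{span}\{v:\|Av\|_0\le k\}.$$

**Definition 1.** The *level* of a nonzero $c\in\mathbb R^n$ is
$$\lambda_A(c):=\min\{\|Av\|_0:c^\top v\ne0\}.$$
The *levels* of a subspace $W$ of dimension $d\ge1$ are the integers $0\le\lambda_1\le\dots\le\lambda_d\le m$ defined by
$$\#\{j:\lambda_j>k\}=\dim(W\cap\mathcal R_k(A))\qquad(k\ge0).$$

Thus $c\in\mathcal R_k(A)$ if and only if $\lambda_A(c)>k$. For $A$ of full column rank, the levels of $\mathbb R^n$ form the optimal separation vector of the code generated by $A$ [4]. We first describe how levels respond to one extra measurement.

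**Proposition 1.** *Given $A$ and $W$, there are vectors $v_1,\dots,v_d$ with $\|Av_j\|_0=\lambda_j$ and the following property. If $A^+$ is obtained by appending any row $a^\top$ to $A$, then for every integer $k\ge0$,*
$$\mathcal R_{k+1}(A^+)\subseteq\mathcal R_k(A)\subseteq\mathcal R_k(A^+),\tag{2}$$
$$\dim(W\cap\mathcal R_k(A^+))-\dim(W\cap\mathcal R_k(A))\le\#\{j:\lambda_j=k,\ a^\top v_j\ne0\}.\tag{3}$$

*Proof.* The inclusions follow from $\|Av\|_0\le\|A^+v\|_0\le\|Av\|_0+1$.

The orthogonal complement of $W\cap\mathcal R_k(A)$ in $W$ is $P_W\mathcal K_k(A)$, which therefore has dimension $\#\{j:\lambda_j\le k\}$. For $k=0,1,\dots$ in turn, extend the basis already chosen to a basis of $P_W\mathcal K_k(A)$, using vectors $P_Wv$ with $\|Av\|_0\le k$. A vector added at stage $k$ has $\|Av\|_0=k$. This produces $v_1,\dots,v_d$.

The space $P_W\mathcal K_k(A^+)$ contains $P_Wv_j$ if $\lambda_j<k$, and also if $\lambda_j=k$ and $a^\top v_j=0$. This proves (3). ∎

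### 2.2 Observed and Expected Weights

From now on, the rows are independent random vectors, not necessarily identically distributed. Put
$$\mu(v):=\sum_{i=1}^m\mathbb P(a_i^\top v\ne0).$$
The vectors in Proposition 1 depend on $A$, so we need a bound on $\mu$ that holds for all vectors at once. A constant factor and an additive term of order $n$ are acceptable here. The proof is a sample-compression argument, in the spirit of [5].

**Proposition 2.** *There is a bounded random variable $Y=Y(A)$ with $\mathbb Ee^Y\le1$ such that, for every realization of $A$ and every $v\in\mathbb R^n$,*
$$\mu(v)\le3(\|Av\|_0+n)+2Y.$$

*Proof.* For $\sigma\in\{0,1\}^m$, define
$$E_i^\sigma=\operatorname{span}\{a_j:j<i,\ \sigma_j=1\},\qquad p_i^\sigma=\mathbb P(a_i\notin E_i^\sigma\mid a_1,\dots,a_{i-1}),$$
$$X^\sigma=\prod_{i=1}^m e^{p_i^\sigma/2}\,2^{-\mathbf 1\{a_i\notin E_i^\sigma\}}.$$
Here $p_i^\sigma$ is computed from the law of $a_i$. Given the earlier rows, the $i$th factor has expectation $e^{p_i^\sigma/2}(1-p_i^\sigma/2)\le1$. Hence $Y:=\log\bigl(2^{-m}\sum_\sigma X^\sigma\bigr)$ satisfies $\mathbb Ee^Y\le1$.

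Now fix $A$ and $v$. Let $D=\operatorname{supp}(Av)$, and let $J$ consist of the indices $i\notin D$ with $a_i\notin\operatorname{span}\{a_j:j<i,\ j\notin D\}$. Then $|J|\le n$.

A fraction $2^{-|D|-|J|}$ of all strings $\sigma$ equal $0$ on $D$ and $1$ on $J$. For each such string,
$$E_i^\sigma=\operatorname{span}\{a_j:j<i,\ j\notin D\}\subseteq v^\perp.$$
Consequently $\sum_ip_i^\sigma\ge\mu(v)$, and $a_i\notin E_i^\sigma$ exactly when $i\in D\cup J$. Thus $e^Y\ge4^{-|D|-n}e^{\mu(v)/2}$. The claim follows because $2\log4<3$. ∎

### 2.3 Isotropic Position

Definition (1) commutes with invertible linear maps of the rows, so we are free to choose coordinates. The next proposition supplies a useful choice. It is a version, for measures on subspaces, of the radial isotropy theorems of Barthe [6] and Forster [7]; see [8] for the general theory. We include a proof along the standard variational lines.

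**Proposition 3.** *Let $\nu$ be a finite measure on the subspaces of $\mathbb R^d$. Suppose that*
$$\int\dim(E\cap F)\,d\nu(F)\le\kappa\dim E$$
*for every subspace $E$, with equality for $E=\mathbb R^d$. Then for every $\varepsilon>0$ there is an invertible $S$ with*
$$\Bigl\|\int P_{SF}\,d\nu(F)-\kappa I\Bigr\|\le\varepsilon.$$

*Proof.* The case $d=1$ is immediate. Otherwise, let the columns of $B_F$ be an orthonormal basis of $F$. On positive definite matrices of determinant one, define
$$\Phi(Q)=\int\log\det(B_F^\top QB_F)\,d\nu(F)+\varepsilon\log\operatorname{tr}Q,$$
where an empty determinant is $1$. We show that $\Phi$ attains its minimum.

Let $X\ne0$ be symmetric and traceless, with eigenvalues $x_1\le\dots\le x_d$. Let $E_j$ be spanned by the first $j$ vectors of a corresponding orthonormal eigenbasis. By the Cauchy–Binet formula in this basis,
$$\det(B_F^\top e^{tX}B_F)=\sum_{|J|=\dim F}\det\bigl((B_F)_J\bigr)^2\exp\Bigl(t\sum_{j\in J}x_j\Bigr).$$
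Hence $t\mapsto\Phi(e^{tX})$ is convex.

Take $J=\{j:F\cap E_j\ne F\cap E_{j-1}\}$. An echelon basis of $F$ shows that the minor indexed by $J$ is nonzero. Summation by parts gives
$$\sum_{j\in J}x_j=x_d\dim F-\sum_{j<d}(x_{j+1}-x_j)\dim(F\cap E_j).$$
By hypothesis, the integral of this expression is at least $\kappa\sum_jx_j=0$. Since $|t^{-1}\log\det(B_F^\top e^{tX}B_F)|\le d\|X\|$, dominated convergence yields
$$\lim_{t\to\infty}t^{-1}\Phi(e^{tX})\ge\varepsilon x_d>0.$$

Thus every unit direction $X$ has some $t_X>0$ with $\Phi(e^{t_XX})>\Phi(I)$. This inequality persists in nearby directions by continuity, and then for all $t\ge t_X$ by convexity. Compactness of the unit sphere shows that $\{\Phi\le\Phi(I)\}$ is compact. So a minimizer $Q$ exists.

Put $S=Q^{1/2}$. Differentiating $\Phi(Se^{tX}S)$ at $t=0$ shows that
$$\int P_{SF}\,d\nu(F)+\varepsilon\,Q/\operatorname{tr}Q$$
is orthogonal to every traceless symmetric $X$. Taking traces, we find that it equals $(\kappa+\varepsilon/d)I$. Finally, $\|I/d-Q/\operatorname{tr}Q\|\le1$. ∎

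## 3 Main Results

For a deterministic subspace $W\ne\{0\}$, let $L_W$ be the level of $W$ whose index is chosen uniformly and independently of $A$. Define
$$M_W(\theta)=\mathbb Ee^{\theta L_W},\qquad g_W(\theta)=\frac{\log M_W(\theta)}{\theta},\qquad g(\theta)=\sup_{W\ne\{0\}}g_W(\theta),$$
with $g_W(0)=\mathbb EL_W$.

At positive arguments, $g$ bounds the level of the best functional chosen after seeing $A$. At negative arguments, it supplies a fixed subspace all of whose functionals are reliably protected. Theorem 1 compares the two, and Theorem 2 converts this comparison into a deterministic chain.

We use the following inequality of Chen and Tropp [9, Corollary 1.6 of the arXiv version, with $\varphi(t)=t\log t$]. Let $Z$ be a symmetric matrix function of $m$ independent variables, with spectrum in a fixed compact subset of $(0,\infty)$. Let $Z_i$ be obtained by replacing the $i$th variable with an independent copy. Then
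$$\mathbb E\operatorname{tr}(Z\log Z)-\operatorname{tr}(\mathbb EZ\log\mathbb EZ)\le\frac12\sum_{i=1}^m\mathbb E\operatorname{tr}\bigl[(Z-Z_i)(\log Z-\log Z_i)\bigr].\tag{4}$$

**Theorem 1.** *For each $\theta\ne0$, the supremum defining $g(\theta)$ is attained, and one maximizer contains all the others. Moreover, for $-\frac1{10}\le\theta_1\le\theta_2\le\frac1{10}$,*
$$g(\theta_2)+n\le e^{5(\theta_2-\theta_1)}\bigl(g(\theta_1)+n\bigr).$$

*Proof.* **Step 1: maximizers.** Fix $\theta\ne0$. The identity $e^{\theta\lambda}=1+(e^\theta-1)\sum_{k<\lambda}e^{\theta k}$ gives
$$M_E(\theta)=1+(e^\theta-1)\kappa(E),\qquad \kappa(E):=\frac1{\dim E}\sum_{k<m}e^{\theta k}\,\mathbb E\dim(E\cap\mathcal R_k(A)).$$
For either sign of $\theta$, maximizing $g_E(\theta)$ is therefore the same as maximizing $\kappa(E)$.

The dimension of an intersection is upper semicontinuous on each Grassmannian. By Fatou's lemma, so is $\kappa$. It thus attains a maximum $\kappa^*$. The function $f(E)=(\kappa(E)-\kappa^*)\dim E$, with $f(\{0\})=0$, is nonpositive and satisfies
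$$f(E+E')+f(E\cap E')\ge f(E)+f(E').$$
Hence the sum of two maximizers is a maximizer. This proves the first assertion.

**Step 2: choice of coordinates.** Let $W$ be a maximizer, $d=\dim W$ and $M=M_W$. Apply Proposition 3 inside $W$ to the measure
$$\nu=\sum_{k<m}e^{\theta k}\operatorname{Law}(W\cap\mathcal R_k(A)).$$
Its hypothesis holds because $W$ maximizes $\kappa$. We obtain a deterministic isomorphism $S:W\to\mathbb R^d$. Let $\Pi_k$ be the orthogonal projector onto $S(W\cap\mathcal R_k(A))$, and put
$$H=\sum_k\Pi_k,\qquad Z=e^{\theta H}=I+(e^\theta-1)\sum_ke^{\theta k}\Pi_k.\tag{5}$$
The last identity holds because the projectors are nested. The eigenvalues of $H$ are the levels of $W$. Therefore
$$\mathbb E\operatorname{tr}(Z\log Z)=d\,\theta M'(\theta),\qquad\|\mathbb EZ-M(\theta)I\|\le|e^\theta-1|\,\varepsilon.$$
As $\varepsilon\to0$, the left side of (4) tends to $d\,\mathcal E$, where
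$$\mathcal E:=\theta M'(\theta)-M(\theta)\log M(\theta)\ge0.$$

**Step 3: resampling a row.** Let $a_i'$ be an independent copy of $a_i$. Keeping $S$ fixed, define $H_i,Z_i$ by (5) after replacing $a_i$ with $a_i'$. Define $H_i^+,Z_i^+$ by (5) after appending $a_i'$ to $A$.

Both $A$ and the resampled matrix arise from the enlarged matrix by deleting a row. By (2), both $H$ and $H_i$ lie between $H_i^+-I$ and $H_i^+$ in the semidefinite order. Hence $\|H-H_i\|\le1$, and
$$\operatorname{tr}\bigl[(Z-Z_i)(\log Z-\log Z_i)\bigr]\le|\theta|\bigl(\|Z_i^+-Z\|_*+\|Z_i^+-Z_i\|_*\bigr).$$
The last two norms have equal expectations, as is seen by exchanging $a_i$ and $a_i'$.

By (2) and (5), the matrix $(Z_i^+-Z)/(e^\theta-1)$ is positive semidefinite. Its nuclear norm is therefore its trace, which depends only on dimensions. So (3) gives
$$\|Z_i^+-Z\|_*\le|e^\theta-1|\sum_{j=1}^de^{\theta\lambda_j}\mathbf 1\{a_i'^\top v_j\ne0\}.$$
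Condition on $A$, average over $a_i'$ and sum over $i$. The indicators then sum to $\mu(v_j)$, which is at most $3(\lambda_j+n)+2Y$ by Proposition 2. The resulting bound does not involve $S$. Letting $\varepsilon\to0$ in (4), we obtain
$$\mathcal E\le\theta(e^\theta-1)\bigl(3M'+3nM+2\,\mathbb E[Ye^{\theta L_W}]\bigr).\tag{6}$$

**Step 4: the differential inequality.** Jensen's inequality, under the probability density $e^{\theta L_W}/M$, gives
$$\mathbb E\Bigl[\frac{e^{\theta L_W}}{M}\bigl(Y-\theta L_W+\log M\bigr)\Bigr]\le\log\mathbb Ee^Y\le0.$$
That is, $\mathbb E[Ye^{\theta L_W}]\le\mathcal E$. Also $\mathcal E=\theta^2Mg_W'$ and $M'=M(g_W+\theta g_W')$. For $0<|\theta|\le1/10$, inequality (6) becomes
$$g_W'\le\frac{e^\theta-1}{\theta}\bigl(3(g_W+n)+(3\theta+2\theta^2)g_W'\bigr)\le1.06\bigl(3(g_W+n)+0.32\,g_W'\bigr).$$
Thus $g_W'(\theta)\le5(g_W(\theta)+n)$ whenever $W$ is a maximizer at $\theta$.

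For every $E$, we have $g_E(\theta)=\int_0^1(\log M_E)'(s\theta)\,ds$ and $0\le(\log M_E)''\le m^2/4$. The functions $g_E$ are therefore uniformly Lipschitz, so $g$ is Lipschitz. Let $\theta\ne0$ be a point where $g$ is differentiable, and let $W$ be a maximizer there. Since $g-g_W$ is nonnegative and vanishes at $\theta$, we have $g'(\theta)=g_W'(\theta)$.

Hence $(\log(g+n))'\le5$ almost everywhere on $[-1/10,1/10]$. Integration completes the proof. ∎

The chain we construct will inherit the symmetries of the design.

**Definition 2.** An invertible matrix $G$ is a *symmetry* of the ensemble if, after a fixed reordering, $\operatorname{span}(Ga_1),\dots,\operatorname{span}(Ga_m)$ have the same joint law as $\operatorname{span}(a_1),\dots,\operatorname{span}(a_m)$.

**Theorem 2.** *Let $A\in\mathbb R^{m\times n}$ have independent rows, and let $0<\delta<1$. Put*
$$u=\log(2n^2/\delta),\qquad\Delta(k)=10\sqrt{(k+n)u}+90u.$$
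*There is a deterministic decreasing family of subspaces $(\mathcal V_k)_{k\ge0}$, each invariant under every symmetry of the ensemble, such that with probability at least $1-\delta$,*
$$\mathcal R_{k+\Delta(k)}(A)\subseteq\mathcal V_k\subseteq\mathcal R_k(A)\qquad\text{for all }k\ge0.\tag{7}$$

*Proof.* **Step 1: the most robust subspace.** We find a deterministic number $h\ge0$ and a deterministic invariant subspace $W\ne\{0\}$ such that, with probability at least $1-2ne^{-u}$,
$$W\subseteq\mathcal R_k(A)\ \text{ for }k<h,\qquad\mathcal R_k(A)=\{0\}\ \text{ for }k\ge h+\Delta(h).\tag{8}$$
This step is valid for any $u>0$. Put
$$N=g(0)+n,\qquad\theta=\min\Bigl\{\tfrac1{10},\sqrt{u/(6N)}\Bigr\},\qquad h_\pm=g(\pm\theta)\pm u/\theta.$$
Let $W$ be the largest maximizer at $-\theta$. For a symmetry $G$, the subspaces $G\mathcal R_k(A)$ and $\mathcal R_k(A)$ have the same law. So $GW$ is also a maximizer, and $GW=W$.

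By Markov's inequality,
$$\mathbb P(\text{some level of }\mathbb R^n\text{ exceeds }h_+)\le nM_{\mathbb R^n}(\theta)e^{-\theta h_+}\le ne^{-u},$$
$$\mathbb P(\text{some level of }W\text{ is below }h_-)\le nM_W(-\theta)e^{\theta h_-}=ne^{-u}.$$
Take $h=\max\{h_-,0\}$. It remains to check that $h_+\le h+\Delta(h)$.

Theorem 1 gives $g(\theta)\le g(0)+7\theta N$ and $g(-\theta)\ge g(0)-5\theta N$. Since $\theta N\le\sqrt{Nu/6}$ and $u/\theta\le\sqrt{6Nu}+10u$, it follows that
$$h_+-h_-\le10\sqrt{Nu}+20u,\qquad N\le h+n+5\sqrt{Nu}+10u.$$
Completing the square in the second inequality gives $\sqrt N\le\sqrt{h+n}+7\sqrt u$. Substituting into the first gives $h_+\le h+\Delta(h)$, which proves (8).

**Step 2: passing to quotients.** For a subspace $V$, define
$$\mathcal R_k(A\mid V)=\bigcap_{|T|\ge m-k}\bigl(\operatorname{rowspan}(A_T)+V\bigr).$$
This is the preimage of the subspace (1) formed from the images of the rows in $\mathbb R^n/V$. It contains $\mathcal R_k(A)$, and
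$$V\subseteq\mathcal R_k(A)\quad\Longrightarrow\quad\mathcal R_k(A\mid V)=\mathcal R_k(A).\tag{9}$$
If $V$ is deterministic and invariant, then the images of the rows are independent, and each symmetry induces a symmetry of the quotient ensemble.

Start with $V_0=\{0\}$. Given $V_j\ne\mathbb R^n$, apply Step 1 in $\mathbb R^n/V_j$, whose dimension is at most $n$. This gives $h_j\ge0$ and an invariant subspace $V_{j+1}\supsetneq V_j$ such that, except with probability $2ne^{-u}=\delta/n$:

- (a) $V_{j+1}\subseteq\mathcal R_k(A\mid V_j)$ for $k<h_j$;
- (b) $\mathcal R_k(A\mid V_j)=V_j$ for $k\ge h_j+\Delta(h_j)$.

The construction ends at $V_r=\mathbb R^n$ for some $r\le n$. Set $h_r=0$, so that (b) holds trivially for $j=r$. With probability at least $1-\delta$, all these statements hold together.

Define $\mathcal V_k=V_j$, where $j$ is the first index with $h_j\le k$. This family decreases with $k$. For $i<j$ we have $k<h_i$, so (a), (9) and induction give $V_j\subseteq\mathcal R_k(A)$. Since $\Delta$ is increasing, (b) gives
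$$\mathcal R_{k+\Delta(k)}(A)\subseteq\mathcal R_{k+\Delta(k)}(A\mid V_j)=V_j.\qquad∎$$

Because (9) is exact, the slack does not accumulate along the chain. The theorem can also be stated without reference to the chain, and in this form it answers the question of Section 1.

**Corollary 1.** *Let $\delta<1/2$, and let $\bar\lambda(c)$ be a median of $\lambda_A(c)$. With probability at least $1-\delta$,*
$$|\lambda_A(c)-\bar\lambda(c)|\le\Delta(\bar\lambda(c))\qquad\text{for all }c\in\mathbb R^n\setminus\{0\}.$$

*Proof.* Put $h(c)=\inf\{k\ge0:c\notin\mathcal V_k\}$. On the event (7),
$$h(c)\le\lambda_A(c)\le h(c)+\Delta(h(c))\qquad\text{for all }c\ne0.\tag{10}$$
This event has probability greater than $1/2$, so $\bar\lambda(c)$ lies in the same interval. The length of that interval is $\Delta(h(c))\le\Delta(\bar\lambda(c))$. ∎

## 4 Optimality of the Slack

We now show that no other choice of deterministic subspaces does better in general. In the range of parameters below, $u=O(k+n)$, so the lower bound matches $\Delta(k)$ up to an absolute constant.

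**Theorem 3.** *There are absolute constants $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $k\ge\sqrt n\log n$ be an integer, and let $e^{-(k+n)}\le\delta\le1/4$. Put $t=\gamma\sqrt{(k+n)\log(n/\delta)}$. Then there is a matrix $A$ with $n$ columns and independent rows such that every deterministic subspace $V$ satisfies*
$$\mathbb P\bigl(\mathcal R_{k+t}(A)\subseteq V\subseteq\mathcal R_k(A)\bigr)<1-\delta.$$

*Proof.* Call a row *thinned Gaussian* on a set of coordinates if it is zero with probability $1/2$, and is otherwise a standard Gaussian vector supported on that set. In each of two cases, we construct $A$ and suppose that some $V$ achieves probability at least $1-\delta$.

**Case 1: $\delta\le1/n$.** Take $m=2(n+k)$ rows that are thinned Gaussian on all coordinates. The number $N$ of nonzero rows has law $\operatorname{Bin}(m,1/2)$, and those rows are almost surely in general position.

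Suppose $N<n+k$, and fix a maximal independent set of rows. With at most $k$ deletions we can remove all other nonzero rows and any one member of this set. Hence $\mathcal R_k(A)=\{0\}$. This event has probability at least $1/4>\delta$, so $V=\{0\}$.

If instead $N\ge n+k+t$, then $\mathcal R_{k+t}(A)=\mathbb R^n$. For even $m$ and integers $0\le s\le m/8$, we have
$$\mathbb P(N\ge m/2+s)\ge\tfrac1{15}e^{-16s^2/m}$$
by [10, Proposition 7.3.2]. Here $t^2\le\gamma^2m\log(1/\delta)\le\gamma^2m^2/2$. For $\gamma\le1/16$ and large $n$, we may take $s=\lceil t\rceil\le2t$. The probability is then at least $\delta^{1/4}/15>\delta$, a contradiction.

**Case 2: $\delta>1/n$.** Now $t\le\gamma\sqrt{2(k+n)\log n}$. Put
$$\ell=\lfloor\tfrac14\log_2n\rfloor,\qquad p=\lfloor n/(4\ell)\rfloor,\qquad s=\lfloor k/\ell\rfloor\ge\sqrt n.$$
Reserve one *shared* coordinate for each $\omega\in\{0,1\}^\ell$, and let $c_\omega$ be its coordinate vector. Reserve $p$ *private* coordinates for each pair $(l,b)\in[\ell]\times\{0,1\}$. This uses at most $n$ coordinates.

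Block $(l,b)$ of $A$ has $2(p+s)$ rows. They are thinned Gaussian on the block's private coordinates together with the shared coordinates for which $\omega_l=b$. Write $p+s+\xi_{l,b}$ for the number of nonzero rows in this block. The $\xi_{l,b}$ are independent and symmetric, with variance $(p+s)/2$.

For large $n$, Hoeffding's inequality gives $\mathbb P(\xi_{l,b}<-s)\le e^{-s^2/(p+s)}\le e^{-2\ell}$. So with probability $1-o(1)$, every block has at least $p$ nonzero rows. On this event, almost surely, every $\omega$ satisfies
$$\sum_{l=1}^\ell(s+\xi_{l,\omega_l})-\ell2^\ell\le\lambda_A(c_\omega)\le\sum_{l=1}^\ell(s+\xi_{l,\omega_l}).\tag{11}$$
For the upper bound, set coordinate $\omega$ to $1$, use the private coordinates of each block $(l,\omega_l)$ to annihilate $p$ of its nonzero rows, and set all other coordinates to $0$. For the lower bound, general position shows that any $v$ with $c_\omega^\top v\ne0$ annihilates fewer than $p+2^\ell$ nonzero rows in each block $(l,\omega_l)$.

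For fixed $\omega$, symmetry and (11) give $\mathbb P(\lambda_A(c_\omega)\le k)\ge1/2-o(1)>\delta$. Thus $V$ contains no $c_\omega$.

Choosing $\omega$ after seeing $A$, however, gives
$$\max_\omega\lambda_A(c_\omega)\ge k-\ell(1+2^\ell)+\sum_{l=1}^\ell\max\{\xi_{l,0},\xi_{l,1}\}.$$
The summands are independent, with variance at most $p+s$. By Khintchine's inequality, their mean is $\frac12\mathbb E|\xi_{l,0}-\xi_{l,1}|\ge\frac13\sqrt{p+s}$. Chebyshev's inequality shows that the sum exceeds $\frac14\ell\sqrt{p+s}$ with probability $1-o(1)$.

This quantity has order $\sqrt{(k+n)\log n}$, while $\ell(1+2^\ell)=o(\sqrt n)$. For small enough $\gamma$, some $c_\omega$ therefore lies in $\mathcal R_{k+t}(A)\setminus V$ with probability $1-o(1)$, a contradiction. ∎

## 5 Ensembles with Symmetry

Call an ensemble *irreducible* if $\{0\}$ and $\mathbb R^n$ are the only subspaces invariant under all its symmetries. This property alone forces a sharp transition.

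**Corollary 2.** *Suppose that $A$ has independent rows and its ensemble is irreducible. There is a deterministic $h$ such that, with probability at least $1-\delta$, the following holds for every $q$:*
$$U=I_n\quad\text{if }2q<h,\qquad U=0\quad\text{if }2q\ge h+\Delta(h).$$

*Proof.* Each $\mathcal V_k$ is $\{0\}$ or $\mathbb R^n$. Hence $h(c)$ in (10) does not depend on $c$. ∎

For $m\ge n\ge2$ and $\delta=1/n$, the transition occupies an interval of corruption fractions $q/m$ of length $O(\sqrt{\log n/m})$. We do not need to know where the threshold lies in order to conclude this.

**Remark 1.** Signed permutations act irreducibly. The corollary therefore covers i.i.d. entries with any symmetric law, which may be discrete, heavy-tailed or increasingly sparse. It also covers rows sampled uniformly from an orbit of any finite irreducible group. Sampled DCT atoms are an example, since the signs of the rows are irrelevant. For Gaussian matrices, [1, Theorem 4] is more precise: the window is empty.

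**Remark 2.** For i.i.d. entries with an arbitrary law, coordinate permutations are still symmetries. Their only proper nonzero invariant subspaces are $\operatorname{span}(\mathbf 1)$ and $\mathbf 1^\perp$. So $\operatorname{rank}(U)$ falls from at least $n-1$ to at most $1$ within a window of the same form.

## 6 Stylized Applications

We have not optimized the constants in $\Delta$. The following consequences are informative when $q$ is large compared with $\sqrt{n\log n}$.

### 6.1 Network Tomography with Random Probes

Suppose that probes are routed independently at random and may be lost. Each row of $A$ is then the incidence vector of a random path, or zero. Let $A'$ be an independent pilot run of the same probing scheme. Applying Theorem 2 to both runs shows that, with probability at least $1-2\delta$,
$$\mathcal R_{2q+\Delta(2q)}(A')\subseteq\mathcal R_{2q}(A)\quad\text{and}\quad\mathcal R_{2q+\Delta(2q)}(A)\subseteq\mathcal R_{2q}(A')\qquad\text{for all }q.$$
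An operator may therefore search the pilot run for its best-protected link aggregates. Up to the slack, these aggregates remain protected in the next run, and no others become protected. The operator need not know the routing distribution. This matters because recomputing the robust subspace is NP-hard for general matrices [1, Theorem 3].

### 6.2 Randomly Sampled Walsh Expansions

Fix any set $\Lambda\subseteq\{0,1\}^r$ of $n$ frequencies. Sample the signal $\sum_{\omega\in\Lambda}x^\star_\omega(-1)^{\langle\omega,z\rangle}$ at independent uniform points $z\in\{0,1\}^r$.

The translations $G_z=\operatorname{diag}((-1)^{\langle\omega,z\rangle})$ are symmetries. The average $2^{-r}\sum_z(-1)^{\langle\omega,z\rangle}G_z$ is the projector onto coordinate $\omega$, so each $\mathcal V_k$ is a coordinate subspace. Hence there are deterministic thresholds $h_\omega$ such that (10) holds with
$$h(c)=\min\{h_\omega:c_\omega\ne0\}.$$
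Up to the slack, no combination of frequencies is more robust than its most fragile component, even if the combination is chosen using the sample points.

## 7 Relation to Other Concentration Results

### 7.1 Distinction from Uniform Convergence

For one fixed $c$, concentration of $\lambda_A(c)$ at scale $\sqrt m$ follows from McDiarmid's inequality [11]. The same holds for the minimum distance, which governs exact recovery. The difficulty in Corollary 1 is uniformity in $c$. The level is discontinuous in $c$, so a net argument does not apply.

The best earlier general bound we know comes from Vapnik–Chervonenkis theory in its relative form [12, 13]. For i.i.d. rows, it compares $\|Av\|_0$ with $\mu(v)$ uniformly in $v$. Up to logarithms, this locates $\mathcal R_k(A)$ within the chain $\{v:\mu(v)\le k\}^\perp$ with slack $\sqrt{kn}+n$. When $m=O(n)$, that slack is comparable to the whole range of budgets. Example 1 shows that a slack of order $n$ is unavoidable for this chain, so the improvement in Theorem 2 requires a different one.

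Our chain is built by repeatedly extracting a subspace of maximal slope. This device is due to Harder and Narasimhan [14], and was used for families of filtrations by Faltings and Wüstholz [15]. The choice of coordinates is related to Gromov's barycenter method for maps into nonpositively curved spaces; see [16]. Radial isotropy also appears in robust subspace recovery [17], which is a different problem, as explained in [1].

The scalar manipulations in Theorem 1 belong to the entropy method [18]. The tail bounds that Chen and Tropp [9] derive from (4) assume invariance under signed permutations. We avoid that assumption by choosing the subspace and its coordinates separately for each $\theta$. For an irreducible group of orthogonal symmetries, a version of Corollary 2 with window $O(\sqrt{mu})$ can also be obtained by applying the matrix bounded-differences inequality [19] to $\sum_kP_{\mathcal R_k(A)}$. Without symmetry, closeness of this matrix to its mean does not by itself give exact inclusions.

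### 7.2 Bounded Differences for Chains of Subspaces

The form of (1) was needed only to make the slack independent of $m$. Otherwise the argument is general. The next theorem applies, for instance, when the adversary corrupts whole sensors, each of which independently supplies a block of rows.

**Theorem 4.** *Let $\xi=(\xi_1,\dots,\xi_m)$ have independent coordinates in Polish spaces. Let $\mathcal F_0(\xi)\supseteq\mathcal F_1(\xi)\supseteq\cdots$ be measurable subspaces of $\mathbb R^n$ that vanish from some fixed index on. Suppose that $\mathcal F_{k+1}(\xi)\subseteq\mathcal F_k(\xi')$ whenever $\xi$ and $\xi'$ differ in one coordinate. Let $0<\delta<1$, $u=\log(2n^2/\delta)$ and $t=\lceil4\sqrt{mu}\rceil$. Then there is a deterministic decreasing chain $(\mathcal V_k)$ such that, with probability at least $1-\delta$,*
$$\mathcal F_{k+t}(\xi)\subseteq\mathcal V_k\subseteq\mathcal F_k(\xi)\qquad\text{for all integers }k\ge0.$$

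*Proof.* If $u>m$, take $\mathcal V_k=\mathcal F_{k+m}(\xi^0)$ for any fixed $\xi^0$.

Otherwise, define levels and $g$ using $\mathcal F_k$. The levels are bounded, so Steps 1 and 2 of Theorem 1 apply as before. In Step 3, the hypothesis and (5) give directly
$$\|H-H_i\|\le1,\qquad e^{-|\theta|}Z\preceq Z_i\preceq e^{|\theta|}Z.$$
For $|\theta|\le1$, this implies $-2|\theta|Z\preceq Z-Z_i\preceq2|\theta|Z$. Reading off diagonal entries in an eigenbasis of $Z-Z_i$ gives $\|Z-Z_i\|_*\le2|\theta|\operatorname{tr}Z$. Hence (4) yields $\mathcal E\le m\theta^2M$, and the end of Step 4 gives $g'\le m$ almost everywhere on $[-1,1]$.

In Step 1 of Theorem 2, take $\theta=\sqrt{u/m}$. Then
$$h_+-h_-\le2m\theta+2u/\theta=4\sqrt{mu}.$$
In Step 2, replace $\mathcal R_k(A\mid V)$ by $\mathcal F_k+V$. The quotient chain $(\mathcal F_k+V)/V$ satisfies the same hypothesis, and the analogue of (9) is immediate. The rest of the proof is unchanged. ∎

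## 8 Conclusion

For independent measurements, the robust subspace is determined by the design up to a change of order $\sqrt{(q+n)\log n}$ in the corruption budget, and this order cannot be improved in general. Partial recovery over a wider range of budgets requires a fixed proper subspace that every symmetry of the design preserves. Irreducible designs have no such subspace, so they pass sharply from exact to trivial recovery.

Two questions remain. The chain $(\mathcal V_k)$ is defined variationally, and we give no efficient method for computing it. Our proof also uses inner products, and we do not know whether the same slack holds over finite fields.
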